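# Two Compressors Can Beat One: The Optimal Linear Rate with Biased and Unbiased Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how fast a distributed method can converge when each of $n\ge2$ workers has two compressors: a $\delta$-contractive one, whose randomness may be shared across workers, and an independent unbiased one with variance parameter $\omega$. These are the resources of `EC-GD-DIANA` and `EC-LSVRG-DIANA` of Gorbunov et al. (2020). For smooth convex components with a quasi-strongly convex average of condition number $\kappa$, we prove that compression contributes
$$\min\left\{\tfrac1\delta,\,1+\omega\right\}+\sqrt\kappa\,\min\left\{\tfrac1\delta,\ \tfrac{1+\omega}{\sqrt n},\ \sqrt{\tfrac{1+\omega}{n\delta}}\right\}$$
rounds per halving of the error to the minimax complexity. Consequently, the pair can be faster than the better of its two members by a factor of order $n^{1/3}$, and by no more. Our bounds are worst-case over the dimension. For $\kappa\ge8$ and sufficiently high accuracy they match up to absolute constants, also with finite sums and delayed messages. The lower bound covers all randomized algorithms. Where both compressors help, the optimal method reverses their original roles: the contractive one learns the shifts and the unbiased one drives the steps.

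## 1 Introduction

A server and $n$ workers want to solve the problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1m\sum_{j=1}^m f_{ij}(x).\tag{1}$$
Only worker $i$ can evaluate $f_{i1},\dots,f_{im}$, and everything it sends to the server is compressed.

**Compression operators.** Two classes are standard: contractive operators $\mathcal C$ and unbiased operators $\mathcal Q$. For all $x$ they satisfy
$$\mathbf E\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2,\qquad \mathbf E\,\mathcal Q(x)=x,\quad \mathbf E\|\mathcal Q(x)-x\|^2\le\omega\|x\|^2.\tag{2}$$

**Two compressors in one method.** Gorbunov et al. [1] study the error-feedback scheme
$$v_i^k=\mathcal C(e_i^k+\gamma g_i^k),\qquad x^{k+1}=x^k-\frac1n\sum_{i=1}^nv_i^k,\qquad e_i^{k+1}=e_i^k+\gamma g_i^k-v_i^k,\tag{3}$$
with $e_i^0=0$. They obtain linear convergence on heterogeneous data by sending a second message, compressed by $\mathcal Q$. This message trains a shift $h_i^k\approx\nabla f_i(x^*)$ that enters the estimator $g_i^k$. Their method `EC-LSVRG-DIANA` needs $\mathcal O((\omega+m+\kappa/\delta)\ln\frac1\varepsilon)$ iterations.

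**The value of the second compressor.** Later papers achieved linear convergence without $\mathcal Q$ [2, 3, 4]. The optimal rate for each class on its own is also known, up to logarithms, for full gradients and span-type algorithms [5, 6]. These results leave open the best rate attainable with the resources of [1]. A natural guess is that one should keep the better compressor and discard the other. We show that this can lose a polynomial factor in $n$.

## 2 Summary of Contributions

Our results are listed below and compared with earlier rates in Table 1.

**⋄ Optimal rate for the pair.** We find the minimax number of rounds up to absolute constants, for $n\ge2$, $\kappa\ge8$ and $\varepsilon\le2^{-10}\min\{1,\kappa/n\}^2$ (Theorem 3.1). The lower bound makes no span assumption and lets workers encode their messages arbitrarily.

**⋄ Size of the gain.** In the same range, the largest advantage of the pair over its better member is $\Theta(n^{1/4})$ when $\kappa\ge n$. It peaks at $\Theta(n^{1/3})$ when $\kappa=n^{2/3}$ (Corollary 3.1).

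**⋄ New method.** The upper bound is attained by `CQ-SGD`, which applies momentum at all dyadic time scales at once. The costs of the scales form a convergent series, so no logarithmic factor is lost.

**⋄ Limit of the original scheme.** No stepsize and no estimators $g_i^k$ with unbiased average improve the worst-case term $\kappa/\delta$ of (3), however they use $\mathcal Q$ (Proposition 3.1).

**Table 1.** Coefficient of $\ln\frac1\varepsilon$ in the complexity. Symbols: $\tau=$ delay; $s,\Lambda,M$ are defined in (5). The `LSVRG` methods use $\mathcal O(1)$ component gradients per iteration on average. The `NEOLITHIC` and `ADIANA` rows assume full gradients and omit logarithmic factors.

| Method | Compressors | Delay | Citation | Rate (constants ignored) |
|---|---|---|---|---|
| `EC-LSVRG-DIANA` | $\mathcal C,\mathcal Q$ | no | [1] | $\omega+m+\kappa/\delta$ |
| `D-LSVRG-DIANA` | $\mathcal Q$ | yes | [1] | $\omega+m+\kappa(\tau+\omega/n)$ |
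| `NEOLITHIC` | $\mathcal C$ | no | [5] | $\sqrt\kappa/\delta$ |
| `ADIANA` | $\mathcal Q$ | no | [6, 7] | $\omega+\sqrt\kappa(1+\omega/\sqrt n)$ |
| `CQ-SGD` and lower bound | $\mathcal C,\mathcal Q$ | yes | **new** | $s+M+\sqrt\kappa(1+\tau+\Lambda)$ |

## 3 Main Result

We begin with the functions, which are those for which [1] analyzes `EC-LSVRG-DIANA`.

**Assumption 3.1 (functions).** Each $f_{ij}$ is convex and $L$-smooth. The function $f$ has a minimizer $x^*$, and for some $\mu>0$ and all $x$,
$$\langle\nabla f(x),x-x^*\rangle\ge f(x)-f(x^*)+\tfrac\mu2\|x-x^*\|^2.\tag{4}$$

We write $\kappa=L/\mu$, $r(x)=f(x)-f(x^*)$ and $\zeta_*^2=\frac1n\sum_i\|\nabla f_i(x^*)\|^2$. The initial error is $\Delta=\max\{r(0),\zeta_*^2/(2L)\}$.

**Assumption 3.2 (compressors).** In each round, each worker has random maps $\mathcal C$ and $\mathcal Q$ satisfying (2). They are independent of all other rounds and of the algorithm's own randomness. The maps $\mathcal Q$ are also independent across workers and of the maps $\mathcal C$. The maps $\mathcal C$ may be dependent across workers.

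We allow either $\delta=0$, meaning that $\mathcal C$ is absent, or $\omega=\infty$, meaning that $\mathcal Q$ is absent.

**Definition 3.1 (algorithms).** Round $t$ of an algorithm has three parts.

1. The server broadcasts an arbitrary message.
2. Each worker $i$ picks $(j,x)$ and receives $f_{ij}(x)$ and $\nabla f_{ij}(x)$.
3. Each worker applies $\mathcal C$ and $\mathcal Q$ to two vectors of its choice and sees the results. The results reach the server at the end of round $t+\tau$, where $\tau\ge0$ is an integer.

After $T$ rounds the server outputs $\hat x$. Every decision is a measurable function of the party's history, the numerical parameters and a common random seed. We denote by $T^*(\varepsilon)$ the smallest $T$ for which some algorithm guarantees $\mathbf E\,r(\hat x)\le\varepsilon\Delta$ in every dimension, under Assumptions 3.1 and 3.2.

Methods with full local gradients correspond to $m=1$. Our rate is expressed through
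$$s=\min\left\{\frac1\delta,1+\omega\right\},\qquad \Lambda=\min\left\{s,\sqrt{\frac{s(1+\omega)}n}\right\},\qquad M=\frac{m}{\ln\big(1+\sqrt{nm/\kappa}\big)}.\tag{5}$$
Expanding $s$ shows that $\Lambda$ is the three-term minimum in the abstract. We also set
$$T_0=s+M+\sqrt\kappa\,(1+\tau+\Lambda).$$

The lower bound uses one fixed pair of compressors, which we call the *erasure pair*:

- $\mathcal C(x)=x$ with probability $\delta$, and $0$ otherwise, using one coin for all workers;
- $\mathcal Q(x)=(1+\omega)x$ with probability $\frac1{1+\omega}$, and $0$ otherwise, using independent coins.

In federated learning terms, $\mathcal C$ provides occasional rounds of full participation and $\mathcal Q$ provides independent partial participation.

**Theorem 3.1.** *Let $n\ge2$, $\kappa\ge8$ and $0<\varepsilon\le2^{-10}\min\{1,\kappa/n\}^2$. Then, with absolute constants,*
$$T^*(\varepsilon)=\Theta\left(m+T_0\ln\frac1\varepsilon\right).$$
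*The upper bound holds for all $\varepsilon\le\frac12$. The lower bound holds even if the compressors are known to be the erasure pair and all $f_{ij}$ are $\mu$-strongly convex.*

Let us explain the origin of $\Lambda$. Suppose that each new piece of information is held by a fraction $\theta$ of the workers. Its curvature in $f$ is at most $\theta L$, so about $\sqrt{\kappa\theta}$ pieces must reach the server in succession to halve the error. Each takes about $\min\{\frac1\delta,\frac{1+\omega}{\theta n}\}$ rounds, and
$$\Lambda=\max_{1/n\le\theta\le1}\sqrt\theta\,\min\left\{\frac1\delta,\frac{1+\omega}{\theta n}\right\}.$$
The worst case for $\mathcal C$ is $\theta=1$, while the worst case for $\mathcal Q$ is $\theta=1/n$. The gain arises because one problem cannot be the worst case for both.

**Corollary 3.1.** *In the setting of Theorem 3.1, let $T^*_{\mathcal C}$ and $T^*_{\mathcal Q}$ be the complexities when only the indicated compressor is available. Then*
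$$\sup_{0<\delta\le1,\ 0\le\omega<\infty}\frac{\min\{T^*_{\mathcal C},T^*_{\mathcal Q}\}}{T^*}=\Theta\left(\min\left\{\sqrt\kappa,\ \frac{\sqrt n}{\min\{n,\kappa\}^{1/4}}\right\}\right).$$
*This order is attained when $\delta(1+\omega)=\sqrt{\min\{n,\kappa\}}$ and $\delta$ is small enough.*

The scheme (3) cannot realize this gain.

**Proposition 3.1.** *Let $\mathcal C$ be the erasure compressor with $\delta>0$. Let $\kappa\ge8$, $f_i(x)=\frac12(Lx_1^2+\mu x_2^2)$ and $x^0=(1,1)$. Run (3) with any $\gamma>0$ and any square-integrable $g_i^k$ whose average has conditional mean $\nabla f(x^k)$ given the past. If $\mathbf E\,r(x^k)=\mathcal O(\varrho^k)$ for some $\varrho\in(0,1)$, then $\varrho\ge(1-4\delta/\kappa)^2$.*

**Scope.** We count rounds with given compressors, rather than bits, and we do not optimize constants. The lower bound uses the shared coin of $\mathcal C$. The analysis of [1] covers this case, since it applies (2) to one worker at a time. If $\mathcal C$ is required to be independent across workers, our upper bound still holds, but we do not claim that it is tight. The `star` methods of [1] are given $\nabla f_i(x^*)$ and fall outside Definition 3.1.

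# Appendix

## A Earlier Work: Extra Commentary

### A.1 One compressor

The closest results are those of He et al. Their lower bounds are $\Omega(\frac{\sqrt\kappa}\delta\ln\frac1\varepsilon)$ for contractive compressors and zero-respecting algorithms [5], and $\Omega((\omega+\sqrt\kappa(1+\frac\omega{\sqrt n}))\ln\frac1\varepsilon)$ for independent unbiased compressors and linear-span algorithms [6]. With $m=1$ and $\tau=0$, these rates are the cases $\omega=\infty$ and $\delta=0$ of Theorem 3.1.

Accelerated error-compensated methods appear in [11, 12, 13]. Tight worst-case rates for plain error feedback are given in [14]. Proposition 3.1 is a coarser statement that covers all estimators with unbiased average.

### A.2 Two compressors

Horváth and Richtárik [8] introduced the induced compressor $\mathcal C(x)+\mathcal Q(x-\mathcal C(x))$. Its variance parameter is $(1-\delta)\omega$, which is within a factor of two of $\omega$ when $\delta\le\frac12$. Shulgin and Richtárik [9] use biased compressors inside the shifts of unbiased ones. Both classes also occur in `2Direction` [10], where they act on opposite directions of communication. We know of no earlier lower bound for the pair on the uplink, or separation of the pair from its members.

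### A.3 Borrowed techniques

Our transmission routine combines repeated compression [15] with the induced compressor [8] or with error feedback. The inner method starts from gradient extrapolation [16]. It extends the negative momentum of [17] to all dyadic scales and uses nested reference points as in [18]. The outer loop uses the estimator of [19] and the shift update of [2].

The logarithm in $M$ reflects an effect found for a single machine in [20], and the delay term $\tau\sqrt\kappa$ is known from [23]. The hard function is Nesterov's chain [24], split between workers as in [21] and hidden by rotation and flattening as in [22]. Our flattening is scale invariant, which permits unbounded queries.

## B Notation and Basic Inequalities

Let $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Convexity and smoothness of the components give [24]
$$\frac1{nm}\sum_{i,j}\|\nabla f_{ij}(x)-\nabla f_{ij}(y)\|^2\le2LD_f(x,y).\tag{6}$$
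Applying this twice with $y=x^*$, we get
$$\frac1{nm}\sum_{i,j}\|\nabla f_{ij}(x)-\nabla f_{ij}(y)\|^2\le4L\big(r(x)+r(y)\big).\tag{7}$$
By (4), the nonnegative function $t\mapsto r(x^*+t(x-x^*))/t$ has derivative at least $\frac\mu2\|x-x^*\|^2$ on $(0,1]$. Hence
$$r(x)\ge\tfrac\mu2\|x-x^*\|^2.\tag{8}$$

The *size* of a family of random vectors $(a_i)_{i\le n}$ is $(\frac1n\sum_i\mathbf E\|a_i\|^2)^{1/2}$. It satisfies the triangle inequality.

## C Upper Bound: `CQ-SGD`

### C.1 Sending an average

Let $\mathcal B=\mathcal C$ if $1/\delta\le1+\omega$, and $\mathcal B=\mathcal Q/(1+\omega)$ otherwise. In both cases (2) gives $\mathbf E\|\mathcal B(x)-x\|^2\le(1-\frac1s)\|x\|^2$.

The method runs in *unbiased mode* if $1+\omega\le ns$, where $\Lambda=\sqrt{s(1+\omega)/n}$. Otherwise it runs in *feedback mode*, where $\Lambda=s$.

**Algorithm 1.** `Send`$(a_1,\dots,a_n;R)$, which uses at most $2R$ communication rounds.

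1. Worker $i$ sets $e_i=a_i$. Then, $R$ times, it transmits $\mathcal B(e_i)$ and subtracts the transmitted vector from $e_i$. The server thus learns $a_i-e_i$. We call the final $e_i$ the *residual*.
2. In unbiased mode, worker $i$ also transmits $R$ independent copies of $\mathcal Q(e_i)$, whose mean is $\hat e_i$. In feedback mode, $\hat e_i=0$.
3. The server returns $v=\frac1n\sum_i(a_i-e_i+\hat e_i)$.

Define the decreasing function
$$\chi(R)=\begin{cases}\sqrt{\frac{\omega}{nR}}\exp\left(-\frac R{2s}\right)&\text{in unbiased mode},\\[1mm] \left(\exp\left(\frac R{2s}\right)-1\right)^{-1}&\text{in feedback mode}.\end{cases}$$

**Lemma C.1.** *If the input has size $A$, then the residual has size at most $\exp(-\frac R{2s})A$, and $\mathbf E\|v-\frac1n\sum_ia_i\|^2\le\chi(R)^2A^2$. In unbiased mode, $v$ has conditional mean $\frac1n\sum_ia_i$. Moreover, for $R'\ge0$,*
$$\chi(R)\le\frac{2\Lambda}R,\qquad\chi(R+R')\le\exp\left(-\frac{R'}{2s}\right)\chi(R).\tag{9}$$

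*Proof.* Iterating the contraction of $\mathcal B$ gives the first claim. The error of $v$ is $\frac1n\sum_i(\hat e_i-e_i)$. In feedback mode we bound it by Jensen's inequality. In unbiased mode, given the residuals, it is an average of $nR$ independent centered vectors, with second moment at most $\frac{\omega}{n^2R}\sum_i\|e_i\|^2$.

The first part of (9) follows from $\exp(-t)\le1/t$ and $\exp(t)-1\ge t$. The second is immediate from the definition of $\chi$. ∎

### C.2 Momentum at all scales

The routine `Stage` takes a point $y$ and an estimate $\hat g$ of $\nabla f(y)$. Let $B=20\lceil1+\tau+\Lambda+\sqrt{m/n}\rceil$. For each *level* $\ell\ge0$ put $b_\ell=2^\ell B$ and
$$N_\ell=\min\left\{m,\left\lceil\frac{b_\ell}{125}\sqrt{\frac{b_\ell}m}\right\rceil\right\},\qquad R_\ell=\left\lceil\frac{b_\ell}{20}\min\left\{\sqrt{\frac{b_\ell}s},\sqrt{\frac s{b_\ell}}\right\}\right\rceil,$$
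$$\sigma_\ell=\mathbf 1_{\ell=0}+\frac{\mathbf 1_{N_\ell<m}}{\sqrt{nN_\ell}}+\chi(R_\ell),\qquad\pi_\ell=3\sqrt\kappa\,2^\ell\sigma_\ell,\qquad\Pi=\sum_{\ell\ge0}\pi_\ell.$$
Lemma C.2 shows that $\Pi$ is finite. Let $K=2^J$ be the smallest power of two with $K\ge16\Pi$.

The routine produces $x^k,z^k$ for $0\le k<K$, starting from $x^k=z^k=y$ for $k<0$. For $\ell<J$ and $0\le q<K/2^\ell$ define
$$a_{ij}^{\ell,q}=\nabla f_{ij}\big(x^{(q-1)2^\ell}\big)-\nabla f_{ij}\big(x^{(\lfloor q/2\rfloor-1)2^{\ell+1}}\big)+\mathbf 1_{\ell=0}\big(\nabla f_{ij}(x^{q-1})-\nabla f_{ij}(x^{q-2})\big).$$
Let $a^{\ell,q}$ be the average over $i,j$, and note that $a^{\ell,0}=0$. With $q_\ell(k)=\lfloor k/2^\ell\rfloor$, the differences telescope over the levels:
$$\nabla f(y)+\sum_{\ell<J}a^{\ell,q_\ell(k)}=2\nabla f(x^{k-1})-\nabla f(x^{k-2}).\tag{10}$$

**Algorithm 2.** `Stage`$(y,\hat g)$. Set $v^{\ell,0}=0$ and $e_i^{\ell,0}=e_i^{\ell,-1}=0$.

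*Workers.* Job $(\ell,q)$, for $q\ge1$, runs between the computations of $x^{(q-1)2^\ell}$ and $x^{q2^\ell}$.

1. Worker $i$ averages $a_{ij}^{\ell,q}$ over $N_\ell$ independent uniform indices $j$, drawn independently of other workers. If $N_\ell=m$, it uses each index once instead. Call the result $\hat a_i^{\ell,q}$.
2. The server obtains $v^{\ell,q}$ from `Send` with inputs $\hat a_i^{\ell,q}+e_i^{\ell,q-1}$ and $R=R_\ell$.
3. In feedback mode, $e_i^{\ell,q}$ is the residual. In unbiased mode, $e_i^{\ell,q}=0$.

*Server.* For $k=0,\dots,K-1$, after $3Bk$ rounds, set $g^k=\hat g+\sum_{\ell<J}v^{\ell,q_\ell(k)}$ and determine $(x^k,z^k)$ from
$$\sum_{\ell<J:\ 2^\ell\mid k}\pi_\ell\big(x^k-x^{k-2^\ell}\big)=z^k-x^k,\tag{11}$$
$$\sum_{\ell<J}\frac{\pi_\ell}{2^\ell}\big(z^k-z^{k-2^\ell}\big)=x^k-z^k-\frac{g^k}\mu.\tag{12}$$
Broadcast $x^k$. At the end, return $y^+=\frac1K\sum_{k=0}^{K-1}x^k$.

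The $2\times2$ coefficient matrix of (11)–(12) has diagonal entries greater than $1$ and off-diagonal entries $-1$. It is therefore invertible.

**Lemma C.2.** *We have $\Pi=\mathcal O(\sqrt\kappa)$, and `Stage` can be executed in $3BK=\mathcal O(T_0)$ rounds.*

*Proof.* We first bound $\Pi$. If $N_\ell<m$, then $b_\ell<25m$ and
$$\frac{b_\ell}{\sqrt{nN_\ell}}\le\sqrt{\frac{125m}n}\left(\frac{b_\ell}m\right)^{1/4}.$$
These terms sum to $\mathcal O(\sqrt{m/n})$.

Next let $t=b_\ell/s$, so that $R_\ell\ge\frac s{20}\min\{t^{3/2},t^{1/2}\}$. In unbiased mode,
$$b_\ell\chi(R_\ell)\le\sqrt{20}\,\Lambda\cdot\begin{cases}t^{1/4},&t\le1,\\ t^{3/4}\exp(-\sqrt t/40),&t>1.\end{cases}$$
In feedback mode, $t\ge1$ because $B\ge\Lambda=s$, and $b_\ell\chi(R_\ell)\le\Lambda t/(\exp(\sqrt t/40)-1)$. Since $t$ doubles from level to level, the sum is $\mathcal O(\Lambda)$ in both modes. Thus $\sum_\ell b_\ell\sigma_\ell=\mathcal O(B)$, which means $\Pi=\mathcal O(\sqrt\kappa)$. The inequality $\ln(1+t)\le t$ gives $\sqrt{\kappa m/n}\le M$, and so $BK=\mathcal O(T_0)$.

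It remains to schedule the jobs. Summing geometric series,
$$\sum_\ell\frac{N_\ell}{b_\ell}\le\frac2B+\frac{2+3.42}{25}<\frac13,\qquad\sum_\ell\frac{R_\ell}{b_\ell}\le\frac2B+\frac{2\cdot3.42}{20}<\frac12.$$
For each $\ell$, cut time into consecutive intervals of $b_\ell$ rounds. These partitions are nested. For $\ell=0,1,\dots$ in turn, reserve $3N_\ell$ oracle calls and $2R_\ell$ communication rounds in every interval of level $\ell$. The two inequalities show that enough unreserved ones remain each time.

A job of level $\ell$ spans three such intervals. It evaluates its at most $3N_\ell$ gradients in the first and transmits in the second. Its messages arrive by the end of the third, since $b_\ell\ge\tau$. ∎

**Lemma C.3.** *For fixed $y$ and $\hat g$, the output of `Stage` satisfies*
$$\mathbf E\,r(y^+)\le\frac{r(y)}8+\frac{\|\hat g-\nabla f(y)\|^2}{2\mu}.$$

*Proof.* For the analysis put $z^k=x^*$ for $k\ge K$, and define
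$$X_\ell=\sum_{q=0}^{K/2^\ell-1}\mathbf E\,D_f\big(x^{(q-1)2^\ell},x^{q2^\ell}\big),\qquad Y_\ell=\sum_{k\ge0}\mathbf E\big\|z^k-z^{k-2^\ell}\big\|^2.$$

*Step 1: an energy inequality.* Take the inner product of (11) with $\nabla f(x^k)$. On the left use
$$\langle\nabla f(x),x-x'\rangle=r(x)-r(x')+D_f(x',x),$$
and on the right use (4). After summing over $0\le k<K$, the values of $r$ telescope on each level, and
$$\sum_{\ell<J}\pi_\ell X_\ell-\Pi\,r(y)\le\sum_k\mathbf E\left[\langle\nabla f(x^k),z^k-x^*\rangle-r(x^k)-\tfrac\mu2\|x^k-x^*\|^2\right].$$
Take the inner product of (12) with $\mu(z^k-x^*)$. On both sides use
$$2\langle z-z',z-x^*\rangle=\|z-x^*\|^2-\|z'-x^*\|^2+\|z-z'\|^2.$$
The final distances left by telescoping are exactly the terms of $Y_\ell$ with $k\ge K$. Hence
$$\frac\mu2\sum_{\ell<J}\frac{\pi_\ell Y_\ell}{2^\ell}-\frac{\mu\Pi}2\|y-x^*\|^2\le\sum_k\mathbf E\left[\tfrac\mu2\|x^k-x^*\|^2-\tfrac\mu2\|z^k-x^*\|^2-\langle g^k,z^k-x^*\rangle\right].$$
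Adding the two inequalities and using (8), we obtain
$$\sum_k\mathbf E\left[r(x^k)+\tfrac\mu2\|z^k-x^*\|^2\right]+\sum_{\ell<J}\pi_\ell\left(X_\ell+\frac{\mu Y_\ell}{2^{\ell+1}}\right)\le2\Pi\,r(y)+\sum_k\mathbf E\langle\nabla f(x^k)-g^k,z^k-x^*\rangle.\tag{13}$$

*Step 2: the error of one level.* Let $c_{ij}^q=\nabla f_{ij}(x^{q2^\ell})-\nabla f_{ij}(x^{(q-1)2^\ell})$. Then
$$a_{ij}^{\ell,q}=(1+\mathbf 1_{\ell=0})\,c_{ij}^{q-1}+\mathbf 1_{q\text{ odd}}\,c_{ij}^{q-2}.$$
By the triangle inequality and (6),
$$A_\ell^2:=\sum_q\frac1{nm}\sum_{i,j}\mathbf E\|a_{ij}^{\ell,q}\|^2\le18LX_\ell.$$
Jensen's inequality also gives $\sum_q\frac1n\sum_i\mathbf E\|\hat a_i^{\ell,q}\|^2\le A_\ell^2$.

Let $e^{\ell,q}=\frac1n\sum_ie_i^{\ell,q}$, and define $\xi^{\ell,q}$ by
$$v^{\ell,q}=a^{\ell,q}+\xi^{\ell,q}+e^{\ell,q-1}-e^{\ell,q}.$$
In feedback mode, $\xi^{\ell,q}$ is the sampling error. In unbiased mode, it is the sampling error plus the error of `Send`.

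The iterates of index less than $q2^\ell$ depend only on jobs $(\ell',q')$ with $q'2^{\ell'}<q2^\ell$. Job $(\ell,q)$ has its own samples and its own communication rounds. Therefore $\xi^{\ell,q}$ has mean zero given those iterates.

In feedback mode, let $E_\ell^2=\sum_q\frac1n\sum_i\mathbf E\|e_i^{\ell,q}\|^2$. Lemma C.1 gives $E_\ell\le\exp(-\frac{R_\ell}{2s})(A_\ell+E_\ell)$, that is, $E_\ell\le\chi(R_\ell)A_\ell$. In unbiased mode, Lemma C.1 gives the same bound for the errors of `Send`. Since the workers sample independently, in both modes
$$\Big(\sum_q\mathbf E\|\xi^{\ell,q}\|^2\Big)^{1/2}+\Big(\sum_q\mathbf E\|e^{\ell,q}\|^2\Big)^{1/2}\le(\sigma_\ell-\mathbf 1_{\ell=0})\sqrt{18LX_\ell}.\tag{14}$$

*Step 3: absorbing the errors.* Let $\eta^k=\nabla f(x^k)-\nabla f(x^{k-1})$. Then $\eta^{-1}=0$ and $\sum_k\mathbf E\|\eta^k\|^2\le2LX_0$. By (10), with $q=q_\ell(k)$ in the summand,
$$\nabla f(x^k)-g^k=(\nabla f(y)-\hat g)+(\eta^k-\eta^{k-1})+\sum_{\ell<J}\big(e^{\ell,q}-e^{\ell,q-1}-\xi^{\ell,q}\big).$$
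Since $k-2^\ell<q2^\ell$, the mean-zero property gives
$$\mathbf E\langle\xi^{\ell,q},z^k-x^*\rangle=\mathbf E\langle\xi^{\ell,q},z^k-z^{k-2^\ell}\rangle.$$
Summation by parts gives
$$\sum_{k=0}^{K-1}\langle e^{\ell,q_\ell(k)}-e^{\ell,q_\ell(k)-1},z^k-x^*\rangle=\sum_{k=0}^{K-1}\langle e^{\ell,q_\ell(k)},z^k-z^{k+2^\ell}\rangle,$$
and the same identity holds for $\eta^k$ at level $0$.

Each $q$ corresponds to $2^\ell$ values of $k$. By the Cauchy–Schwarz inequality and (14), all these terms of level $\ell$ contribute at most
$$\sigma_\ell\sqrt{18L\,2^\ell X_\ell Y_\ell}=\pi_\ell\sqrt{\frac{2\mu X_\ell Y_\ell}{2^\ell}}\le\pi_\ell\left(X_\ell+\frac{\mu Y_\ell}{2^{\ell+1}}\right).$$
Finally,
$$\langle\nabla f(y)-\hat g,z^k-x^*\rangle\le\frac\mu2\|z^k-x^*\|^2+\frac1{2\mu}\|\hat g-\nabla f(y)\|^2.$$
Substitute these bounds into (13) and divide by $K\ge16\Pi$. Convexity of $f$ completes the proof. ∎

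### C.3 The complete method

Let $N=\lceil60T_0\rceil$ and $P=\lceil m/N\rceil$.

**Algorithm 3.** `CQ-SGD`. Set $y^0=0$ and $h_i^0=0$. For epochs $t=0,1,\dots$:

1. If $P$ divides $t$, worker $i$ computes $G_i^t=\nabla f_i(y^t)$, and $R=(P+1)N$.
2. Otherwise, worker $i$ obtains $G_i^t$ by adding to $G_i^{t-1}$ the mean of $\nabla f_{ij}(y^t)-\nabla f_{ij}(y^{t-1})$ over $N$ fresh independent uniform indices, and $R=N$.
3. Run `Send` with inputs $G_i^t-h_i^t$, giving the output $v$ and residuals $e_i$. Wait $\tau$ rounds.
4. Set $\hat g^t=v+\frac1n\sum_ih_i^t$ and $h_i^{t+1}=G_i^t-e_i$. Both worker $i$ and the server know $h_i^{t+1}$.
5. Set $y^{t+1}=$ `Stage`$(y^t,\hat g^t)$.

**Theorem C.1.** *Under Assumptions 3.1 and 3.2, `CQ-SGD` computes $y^t$ in $\mathcal O(m+tT_0)$ rounds, and $\mathbf E\,r(y^t)\le2^{-t}\Delta$.*

*Proof.* One epoch in every $P$ takes $\mathcal O(PN)$ rounds, and the others take $\mathcal O(N)$. Since $PN\le m+N$, the round count follows.

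Put $\Delta_t=2^{-t}\Delta$ and $U_t=\sqrt{12L\Delta_t}$. We argue by induction. Assume that $\mathbf E\,r(y^u)\le\Delta_u$ for $u\le t$, and that the residual of each epoch $u<t$ has size at most $U_u$.

By (7), the mean squared difference of the component gradients at $y^u$ and $y^{u-1}$ is at most $U_u^2$. The sampling errors in step 2 are martingale differences, and they are conditionally independent across workers. At most $P-1$ of them have accumulated since the last full pass. With $G^t=\frac1n\sum_iG_i^t$, this gives
$$\mathbf E\|G^t-\nabla f(y^t)\|^2\le\frac{2^{P-1}-1}{nN}U_t^2.\tag{15}$$
For $t\geq1$, the same argument shows that $G_i^{t-1}-\nabla f_i(y^{t-1})$ has size at most $2^{P/2}U_t$.

For $t\ge1$, the input of `Send` is $G_i^t-G_i^{t-1}$ plus the previous residual. There are three cases.

- If $P\nmid t$, the input has size at most $(1+\sqrt2)U_t\le3U_t$.
- If $P\mid t$ and $t>0$, it has size at most $(1+2^{P/2}+\sqrt2)U_t\le3\cdot2^{P/2}U_t$.
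- If $t=0$, it has size at most $\zeta_*+\sqrt{2Lr(0)}\le U_0$.

In the last two cases, the $PN$ extra repetitions supply the factor $\exp(-\frac{PN}{2s})\le2^{-P/2}$. By Lemma C.1, in all cases the new residual has size at most $3\exp(-\frac N{2s})U_t\le U_t$, and
$$\mathbf E\|\hat g^t-G^t\|^2\le9\chi(N)^2U_t^2.$$
Together with (15) and Lemma C.3, this yields
$$\mathbf E\,r(y^{t+1})\le\left(\frac18+108\kappa\chi(N)^2+\frac{12\kappa(2^{P-1}-1)}{nN}\right)\Delta_t.$$

By (9) and $N\ge60\sqrt\kappa\Lambda$, the second term is at most $0.12$. For the third, put $\varphi=\sqrt{nm/\kappa}$. Then $P-1\le m/N\le\frac1{60}\ln(1+\varphi)$, and so
$$2^{P-1}-1\le\varphi,\qquad\frac\kappa{nN}=\frac{m}{N\varphi^2}\le\frac1{60\varphi}.$$
The third term is thus at most $0.2$. The total is below $\frac12$, which closes the induction. ∎

In other words, `CQ-SGD` reaches relative accuracy $\varepsilon\le\frac12$ in $\mathcal O(m+T_0\ln\frac1\varepsilon)$ rounds.

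## D Lower Bound

Throughout this section we use the erasure pair and the parameter range of Theorem 3.1. We fix a $T$-round algorithm that achieves $\mathbf E\,r(\hat x)\le\varepsilon\Delta$ whenever all $f_{ij}$ are $L$-smooth and $\mu$-strongly convex.

### D.1 A scalar problem

**Lemma D.1.** *We have $T\ge m/2$, $T\ge\tau+1$ and $T\ge\frac{s-1}4\ln\frac1\varepsilon$.*

*Proof.* Draw a sign $v$ and an index $j^*\le m$ uniformly. On $\mathbb R$ let
$$f_{ij}(x)=\tfrac\mu2x^2-\mathbf 1_{(i,j)=(1,j^*)}\,nm\mu vx.$$
Then $x^*=v$, $\zeta_*^2=(n-1)\mu^2$ and $\Delta\le\frac\mu2\max\{1,n/\kappa\}$.

Let $A$ be an event, independent of $v$, on which the output does not depend on $v$. Then $\mathbf E\,r(\hat x)\ge\frac\mu2\mathbf P(A)$, so
$$\mathbf P(A)\le\varepsilon\max\{1,n/\kappa\}\le\sqrt\varepsilon.$$

First let $A$ be the event that worker 1 never queries $j^*$ in the run without the linear term. Its probability is at least $1-T/m$, which gives the first claim.

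Next let $A$ be the event that all messages of worker 1 in rounds up to $T-\tau$ are erased. If $T\le\tau$, it has probability one, which is impossible. Its probability is always at least $(1-1/s)^{2T}$. For $s>1$ this is at least $\exp(-\frac{2T}{s-1})$, which gives the last claim. ∎

### D.2 A hidden chain

Let $u_1,\dots,u_H$ be a uniformly random orthonormal system in $\mathbb R^d$. Let $S_{ij}\subseteq\{1,\dots,H\}$ be sets, independent of this system, such that each $p$ belongs to exactly $\theta nm$ of them. Define $\rho\in(0,1)$ by
$$\rho^{-1/2}-\rho^{1/2}=\sqrt{32/(\kappa\theta)}.$$
Since $\rho^{-1/2}\le1+6/\sqrt{\kappa\theta}$, we have
$$\ln\frac1\rho\le12\ln\left(1+\frac1{\sqrt{\kappa\theta}}\right).\tag{16}$$

Put $w_p=u_p-u_{p+1}$ for $p<H$ and $w_H=\sqrt{1-\rho}\,u_H$. For $\alpha>0$, define the *links* $\phi_p$ and the components by
$$\phi_p(x)=\tfrac12\big(|\langle w_p,x\rangle|-\alpha\|x\|\big)_+^2,\qquad f_{ij}(x)=\mu\|x\|^2-\frac{2\mu\langle u_1,x\rangle}{1-\rho}+\frac L{16}\sum_{p\in S_{ij}}\phi_p(x).$$
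Call $x$ *$p$-blind* if $|\langle u_{p'},x\rangle|\le\frac\alpha2\|x\|$ for all $p'>p$. At such a point, every link with index greater than $p$ has zero value and zero gradient.

**Lemma D.2.** *Fix $p_0\ge1$ and $H$ with $\rho^{2(H-p_0)}\le\frac14$. For all sufficiently small $\alpha$, independently of $d$:*

1. *each $f_{ij}$ is $L$-smooth and $\mu$-strongly convex;*
2. *$\Delta=r(0)$, and this number is deterministic;*
3. *every $p_0$-blind point satisfies $r(x)\ge\rho^{2p_0}\Delta/8$.*

*Proof.* The gradient of $\phi_p$ is Lipschitz. Where $\psi=|\langle w_p,x\rangle|-\alpha\|x\|$ is positive,
$$\nabla^2\phi_p=\nabla\psi\nabla\psi^\top-\frac{\alpha\psi}{\|x\|}\left(I-\frac{xx^\top}{\|x\|^2}\right).$$
Thus, almost everywhere,
$$-2\alpha I\preceq\nabla^2\phi_p\preceq2w_pw_p^\top+2\alpha^2I.$$
Also $\sum_pw_pw_p^\top\preceq4I$. For $\alpha\le1/(\kappa H)$, the Hessian of $f_{ij}$ therefore lies between $\mu I$ and $(3\mu+L/2)I\preceq LI$. This proves the first claim.

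All $\nabla f_i(0)$ are equal, so $\zeta_*^2$ is the variance across workers of $\nabla f_i(x^*)-\nabla f_i(0)$. By (6), it is at most $2Lr(0)$. The function $f$ depends on the sets $S_{ij}$ only through $\theta$, and $r(0)$ is rotation invariant. This proves the second claim.

By symmetry and uniqueness, $x^*$ lies in the span of the $u_p$, and its coordinates there do not depend on $d$. For $\alpha=0$ the function $f$ is quadratic. Using $\frac{L\theta}{16}(1-\rho)^2=2\mu\rho$, one checks that its gradient vanishes at $\sum_p\rho^{p-1}u_p$, and that $r(0)=\mu/(1-\rho)$. By strong convexity, $x^*$ and $\Delta$ converge to these values as $\alpha\to0$.

Let $V$ be the projection onto the span of $u_{p_0+1},\dots,u_H$. The limit of $\|Vx^*\|^2$ is
$$\rho^{2p_0}\,\frac{1-\rho^{2(H-p_0)}}{1-\rho^2}\ge\frac{3\rho^{2p_0}}{8(1-\rho)}.$$
A $p_0$-blind point satisfies $\|Vx\|\le\alpha\sqrt H\|x\|$, and hence
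$$(1+\alpha\sqrt H)\|x-x^*\|\ge\|Vx^*\|-\alpha\sqrt H\|x^*\|.$$
Now (8) gives $r(x)\ge(\frac3{16}-o(1))\rho^{2p_0}\Delta$ as $\alpha\to0$, uniformly in $x$ and $d$. ∎

### D.3 Propagation of information

We assign to each party a *rank*, initially $1$. It changes only by the following rules.

- A broadcast raises each worker's rank to the server's rank, if that is larger.
- A worker $i$ of rank $p$ that queries an index $j$ with $p\in S_{ij}$ gets rank $p+1$.
- On arrival, a non-erased message raises the server's rank to the sender's rank at the time of sending, if that is larger.

Ranks never exceed $T+1$, and we take $H>T+1$. Let *run $p$* be the execution in which all links with index at least $p$ are deleted. All runs use the same seed and erasure coins. Let $\mathcal G$ be the event that, for every $p\le H$, all query points and the output of run $p$ are $p$-blind.

**Lemma D.3.** *For $d$ large enough, $\mathbf P(\mathcal G)\ge\frac34$. On $\mathcal G$, a party of rank $p$ has the same history in the true execution as in every run $p'\ge p$.*

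*Proof.* Run $p$ depends on the orthonormal system only through $u_1,\dots,u_p$. Condition on these vectors, the sets, the seed and the coins. Each point $x$ of run $p$ then satisfies $\mathbf E\langle u_{p'},x\rangle^2\le\|x\|^2/(d-H)$ for $p'>p$. Markov's inequality and a union bound give
$$\mathbf P(\mathcal G^c)\le\frac{4H^2(nT+1)}{\alpha^2(d-H)},$$
which proves the first claim.

The second follows by induction over the events of the execution. An erased message is zero in all runs. A broadcast or non-erased message is the same in all runs whose index is at least the sender's rank, and the recipient acquires at least that rank. A worker's own compression results are determined by its history and the coins.

Finally, a worker of rank $p$ makes the same query as in run $p$, so the query point is $p$-blind. Links with index greater than $p$ do not affect the answer. Link $p$ can affect it only if $p\in S_{ij}$. In that case the rank becomes $p+1$, and link $p$ is present in all runs $p'\ge p+1$. ∎

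**Lemma D.4.** *Let $\lambda>0$ and $p_0=\lfloor2T/\lambda\rfloor+1$, and choose $H,\alpha,d$ in this order as above. Suppose that there are random times $0=t_1\le t_2\le\dots\le t_{p_0+1}$, possibly infinite, such that:*

1. *on $\mathcal G$, for $p\ge2$, the server's rank is less than $p$ until the end of round $t_p$;*
2. *given $t_1,\dots,t_p$, we have $t_{p+1}\ge t_p+\lambda$ with probability at least $\frac12$.*

*Then*
$$2T+\lambda\ge\frac{\lambda\ln(1/\varepsilon)}{48\ln(1+1/\sqrt{\kappa\theta})}\ge\frac{\lambda\sqrt{\kappa\theta}}{48}\ln\frac1\varepsilon.$$

*Proof.* The number of $p\le p_0$ with $t_{p+1}\ge t_p+\lambda$ stochastically dominates a $\mathrm{Bin}(p_0,\frac12)$ variable. With probability at least $\frac12$ it is at least $p_0/2$, and then $t_{p_0+1}>T$. With probability at least $\frac14$, the event $\mathcal G$ holds as well. In that case the output equals the output of run $p_0$, so it is $p_0$-blind.

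Lemma D.2 gives $\rho^{2p_0}\le32\varepsilon\le\sqrt\varepsilon$. Now use (16) and $\lambda p_0\le2T+\lambda$. ∎

### D.4 Allocating the links

**Theorem D.1.** *We have $T=\Omega(m+T_0\ln\frac1\varepsilon)$.*

*Proof.* We apply Lemma D.4 to three allocations.

*Compression.* Take two disjoint groups of $n'\le n/2$ workers. All components in the first group receive the odd links, and all components in the second receive the even links. The other sets are empty, so $\theta=n'/n$.

Let $t_{p+1}$ be $\tau$ plus the first round after $t_p$ in which some message of the group owning link $p$ is not erased. No worker owns two consecutive links. Hence, while the server's rank is at most $p$, a worker can exceed rank $p$ only if it owns link $p$ and has received a broadcast of rank $p$. By induction such a broadcast comes after round $t_p$, and condition 1 follows.

Choose $n'=\min\{\lfloor n/2\rfloor,\lceil(1+\omega)/s\rceil\}$. Then
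$$\theta\ge\frac13\min\left\{1,\frac{1+\omega}{ns}\right\}=\frac{\Lambda^2}{3s^2}.$$
In one round, a given group has a non-erased message with probability at most
$$\delta+\frac{n'}{1+\omega}\le\frac3s.$$
The coins after round $t_p$ are independent of $t_1,\dots,t_p$. A union bound therefore gives condition 2 with $\lambda=s/6$, and
$$T+s=\Omega\left(\sqrt\kappa\,\Lambda\ln\tfrac1\varepsilon\right).\tag{17}$$

*Delay.* Use the same construction with $n'=\lfloor n/2\rfloor$. Now $\theta\ge\frac13$, and $t_{p+1}\ge t_p+1+\tau$ always holds. With $\lambda=1+\tau$ we get
$$T+1+\tau=\Omega\left(\sqrt\kappa\,(1+\tau)\ln\tfrac1\varepsilon\right).\tag{18}$$

*Sampling.* Give link $p$ only to component $j_p$ of worker 1, where the $j_p$ are independent and uniform. Then $\theta=1/(nm)$. Let $t_{p+1}$ be the first round after $t_p$ in which worker 1 queries $j_p$ in run $p$, or infinity if there is none.

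By Lemma D.3, on $\mathcal G$ worker 1 reaches rank $p$ exactly in round $t_p$. No party has a larger rank than worker 1, so condition 1 holds. Run $p$ and the times $t_1,\dots,t_p$ are jointly independent of $j_p$. Thus condition 2 holds with $\lambda=m/2$, and
$$T+m=\Omega\left(M\ln\tfrac1\varepsilon\right).\tag{19}$$

By Lemma D.1, the left sides of (17)–(19) are $\mathcal O(T)$. Adding these bounds to those of Lemma D.1 proves the theorem. ∎

## E Proofs for Section 3

### E.1 Proof of Theorem 3.1

Combine Theorem C.1 for $t=\lceil\log_2\frac1\varepsilon\rceil$ with Theorem D.1. ∎

### E.2 Proof of Corollary 3.1

The three complexities in Theorem 3.1 differ only in the term $s+\sqrt\kappa\Lambda$. Put $\vartheta=\delta(1+\omega)$ and $\nu=\min\{n,\kappa\}$. For $\vartheta\le1$ this term is the same for the pair as for $\mathcal Q$ alone. For $\vartheta\ge n$ it is the same as for $\mathcal C$ alone. For $1\le\vartheta\le n$ its orders are
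$$\mathcal C:\ \frac{\sqrt\kappa}\delta,\qquad\mathcal Q:\ \frac\vartheta\delta\sqrt{\frac\kappa\nu},\qquad\text{pair}:\ \frac{1+\sqrt{\kappa\vartheta/n}}\delta.$$
The smaller of the first two, divided by the third, equals
$$\frac{\sqrt\kappa\,\min\{1,\vartheta/\sqrt\nu\}}{1+\sqrt{\kappa\vartheta/n}}.$$
This ratio increases up to $\vartheta=\sqrt\nu$ and decreases afterwards. Its maximum has the claimed order. The terms common to all three complexities only move the ratio towards $1$, and they become negligible as $\delta\to0$ with $\vartheta$ fixed. ∎

### E.3 Proof of Proposition 3.1

Suppose first that $\gamma L\ge2\delta$. The iterate moves only at non-erased rounds, and each such round resets all errors to zero. The gaps $W_1,W_2,\dots$ between these rounds are independent and geometric with mean $1/\delta$.

Given all coins of $\mathcal C$, the first coordinate after $j$ such rounds has mean $\prod_{l\le j}(1-\gamma LW_l)$. Moreover,
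$$\mathbf E(1-\gamma LW_l)^2=1-\frac{2\gamma L}\delta+\frac{\gamma^2L^2(2-\delta)}{\delta^2}\ge1.$$
Jensen's inequality gives $\sum_k\mathbf E(x_1^k)^2=\infty$, which rules out linear convergence.

Hence $\gamma L<2\delta$, and $a:=\gamma\mu<2\delta/\kappa\le\delta/4$. The means $y_k=\mathbf E\,x_2^k$ satisfy
$$y_{k+1}=(1-a\delta)y_k+(1-\delta)(y_k-y_{k-1}),\qquad y_{-1}=y_0=1.$$
If $y_k\ge(1-2a)y_{k-1}>0$, then
$$\frac{y_{k+1}}{y_k}\ge1-a\delta-\frac{2a(1-\delta)}{1-2a}\ge1-2a,$$
where the last step uses $a\le\delta/4$. By induction $y_k\ge(1-2a)^k$, and therefore $\mathbf E\,r(x^k)\ge\frac\mu2(1-4\delta/\kappa)^{2k}$. ∎
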